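# THE PRICE OF PROMPT HETEROGENEITY IN BEST-LLM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quality of a Large Language Model (LLM) varies from prompt to prompt, so the model that wins the most pairwise comparisons need not have the highest average score. The regret guarantee for the recent TOPS algorithm avoids this difficulty by assuming that the prompt variance $\rho^2$ is $O(\Delta/K)$, where $K$ is the number of models and $\Delta$ is the winner's margin. In this paper, we remove that assumption and determine what heterogeneity costs. We introduce LADDER, an algorithm that needs no knowledge of the instance and has bounded cumulative regret on every instance. With matching lower bounds, we show that for $\Delta\le1$ the minimax regret is, up to logarithmic factors,
$$\frac K\Delta+\min\{1,K\Delta\}\exp\Big(\frac{\sqrt2-1}{2}\cdot\frac{\rho^2}{\Delta}\Big).$$
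When the prompt residuals are bounded by $r$, the same algorithm attains the minimax rate $(K+e^r)/\Delta$ up to logarithmic factors. In the regime covered by TOPS, it is minimax optimal up to a constant.

## 1 INTRODUCTION

Choosing an LLM for a particular task often comes down to asking an annotator which of two responses is better. Anonymous (2026) formalize this as best-LLM identification. Preferences on each prompt follow a Bradley-Terry (BT) model, and the learner chooses both the models and the prompt. It is charged in each round for the gap between its current recommendation and the model with the best average score. Their main theorem bounds this regret by $O(\log T)$ for their algorithm, TOPS.

That theorem requires every gap to exceed a bias term, which forces $\rho^2<5\Delta/(K-1)$. Some such restriction is necessary for TOPS. Consider two models with score differences $(4,-1,-1,-1)$ on four prompts and constant response dissimilarity. The first is better by $1/4$ on average but wins under 45% of comparisons. A pooled BT fit therefore settles on the second, and regret grows linearly. This leaves a basic question: *how much regret does prompt heterogeneity force on the best possible learner?*

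In this work, we answer this question up to logarithmic factors. Our contributions are:

- **Bounded regret without a heterogeneity condition.** LADDER takes only a confidence level as input. Its regret is governed by the sum of inverse gaps plus a single heterogeneity term (Theorem 5.1).
- **Matching lower bounds.** The worst-case heterogeneity term is exponential in $\rho^2/\Delta$, with sharp constant $(\sqrt2-1)/2$. It adds to the usual $K/\Delta$, and its growth in $K$ essentially stops at $K=1/\Delta$ (Theorem 5.2).
- **A sharp threshold.** For fixed $K$ and $\Delta\to0$, the minimax regret stays at $\Delta^{-1+o(1)}$ until $\rho^2$ reaches $4(1+\sqrt2)\Delta\log(1/\Delta)$. Beyond this point its exponent increases (Corollary 5.3).

## 2 RELATED WORK

**Active Selection of LLMs** We adopt the model and regret criterion of Anonymous (2026), and compare guarantees in Section 5. Other recent methods target average win probabilities (Basu Roy Chowdhury et al., 2026), a Condorcet winner (Gharat et al., 2026), or utilities that do not depend on the prompt (Goldberger & Rudi, 2026).

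**Heterogeneous Preferences** It is known that pooling heterogeneous comparisons can misrank average utilities (Siththaranjan et al., 2024; Gölz et al., 2025). The closest positive result is by Aiyer & Shao (2026). For bounded utilities, they show that $\Theta(\log(1/\Delta))$ repetitions per context are necessary and sufficient for ranking. They also recover the ranking from $O(K\Delta^{-2}\log(K/\delta))$ comparisons in expectation, where $\Delta$ is the smallest gap between any two models. Their score range is fixed and known, and their constants depend on it. We need no bound on the range, and we determine the optimal dependence on both the range and the variance for an active learner.

**Regret of Recommendations** Charging recommendations while leaving queries free is the decoupled bandit problem of Avner et al. (2012). With bounded numerical rewards, regret $O(K/\Delta)$ is achievable (Rouyer & Seldin, 2020), with refinements by Jin et al. (2023). Those results receive an unbiased sample from every query. Here such a sample can take exponentially many queries.

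**Techniques** Our estimator of a single score difference is a form of inverse binomial sampling (DeGroot, 1959; Mendo, 2024), and Aiyer & Shao (2026) use the same series. We also draw on sensitivity sampling (Langberg & Schulman, 2010), sparsification of cut metrics (Newman & Rabinovich, 2010), and the adaptation method of Lepski (1991). The outer loop combines noisy knockout tournaments (Feige et al., 1994; Falahatgar et al., 2017), sequential halving (Karnin et al., 2013), and counting wins under imprecise comparisons (Ajtai et al., 2016).

## 3 PROBLEM SETUP

**Pairwise Preference Oracle** There are $K$ models and $N$ prompts, with unknown scores $s_{i,n}\in\mathbb R$. A query $(i,j,n)$ returns $+1$ with probability $\sigma(s_{i,n}-s_{j,n})$ and $-1$ otherwise, where $\sigma(z)=1/(1+e^{-z})$. As in the analysis of TOPS, a triple may be repeated and each query gives a fresh outcome.

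With $n$ uniform over the pool, define
$$w_i=\mathbb E_n s_{i,n},\qquad \eta_{ijn}=(s_{i,n}-s_{j,n})-(w_i-w_j),$$
$$\rho^2=\max_{i,j}\mathbb E_n\eta_{ijn}^2,\qquad \rho_\infty=\max_{i,j,n}|\eta_{ijn}|.$$

**Sequential Protocol** In round $t$, the learner makes one query and recommends a model $\hat\imath_t$. Let $i^*=\arg\max_iw_i$ and $\Delta_j=w_{i^*}-w_j$. The cumulative regret is $R_T=\sum_{t\le T}\Delta_{\hat\imath_t}$, and $R_\infty=\sup_TR_T$. We write
$$\Delta_{\min}=\min_{j\ne i^*}\Delta_j,\qquad \Delta=\min\{1,\Delta_{\min}\},\qquad \kappa=\frac{\sqrt2-1}{2}.$$
The symbols $c,C$ denote positive universal constants that may change between occurrences.

## 4 METHODS

LADDER rests on three observations:

1. Repeating a triple gives an unbiased estimate of its score difference $y$, at a cost of about $e^{|y|}$ queries.
2. Score differences on a prompt add along paths, so many pairs can share one expensive measurement.
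3. If a difference exceeds the largest affordable value $L$, reporting $L$ is too cautious. Reporting about $(1+\kappa)L$ balances the two directions of error, because $4\kappa(1+\kappa)=1$.

The algorithm runs in epochs indexed by $B=1,2,4,\dots$. Given $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$, it sets
$$\Lambda=\lceil C_0\log(2KB/\delta)\rceil,\qquad b=B/\Lambda^8.$$
Each epoch is a knockout tournament (Appendix A). Its main subroutine is an *audit* of the set $S$ of $k$ surviving models, which gives each pair a verdict or abstains. If $b<\max\{k,e^3\}$, the audit abstains on every pair. Otherwise it proceeds as follows.

**Probes and Runs** For a range $U\ge1$, two operations repeat a given triple at most $M_U=\lceil\Lambda^4e^U\rceil$ times.

- $\mathrm{Probe}(U)$ makes $M_U$ queries and returns the empirical log-odds, clipped to $[-U,U]$.
- $\mathrm{Run}(U)$ stops when an outcome differs from the first outcome $o$, or after $M_U$ queries. It returns $o\sum_{t=1}^G1/t$, where $G$ is the length of the initial streak.

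**Prompt Trees** Draw $m=\lfloor b/k\rfloor$ independent uniform prompts, and build a separate tree on $S$ for each draw. First merge-sort $S$ in increasing order, comparing models by the sign of $\mathrm{Probe}(5)$. Make the first model the *landmark* and scan the others in order. Join each model to the current landmark by an edge, and apply $\mathrm{Probe}(5)$ to its score minus the landmark's.

- If the reading exceeds $1$, the edge is a *spine edge* and the new model becomes the landmark. Otherwise it is a *side edge*.
- If the reading exceeds $4$, the edge is *long*. Otherwise it is *short*.

Orient each edge $e$ toward its later endpoint, and let $y_e$ be the true score increase along it. Set $\chi_{ij}(e)=+1$ or $-1$ if the tree path from $j$ to $i$ crosses $e$ forward or backward, and $0$ otherwise. On a tree for prompt $n$, we have $s_{i,n}-s_{j,n}=\sum_e\chi_{ij}(e)y_e$. Each short edge is measured once by $\mathrm{Run}(5)$, giving $Z_e$.

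**Sampling Long Edges** Pool the long edges of all $m$ trees. Let $N_{ij}$ count those with $\chi_{ij}(e)\neq0$, and put $\tau_e=\max\{1/N_{ij}:\chi_{ij}(e)\ne0\}$. Fix a reference model $i_0\in S$. Let $\nu_e$ count the long edges on the tree path that starts at $i_0$ and ends by crossing $e$. Define
$$\pi(e)\propto\frac{\tau_e}{k}+\frac1{m\nu_e}.$$
For each integer *depth* $3\le L\le\log b$, draw $A_L=\lceil be^{-L}\rceil$ independent edges $e_t\sim\pi$ and apply $\mathrm{Probe}(L+4)$ to each. If the reading exceeds $L+3$, set $Z_t$ to the imputed value
$$c_L=(1+\kappa)L+2.$$
Otherwise obtain $Z_t$ from a fresh $\mathrm{Run}(L+4)$.

**Verdicts** For each pair and depth, compute
$$D^L_{ij}=\frac1m\sum_{e\text{ short}}\chi_{ij}(e)Z_e+\frac1{mA_L}\sum_{t=1}^{A_L}\frac{\chi_{ij}(e_t)Z_t}{\pi(e_t)},$$
$$V^L_{ij}=\frac1{m^2}\Big(m+\sum_{e\text{ short}}|\chi_{ij}(e)|+\frac1{A_L}\sum_{e\text{ long}}\frac{|\chi_{ij}(e)|}{\pi(e)}\Big).$$
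The long-edge terms are zero if there are no long edges. Call $L$ *decisive* if $|D_{ij}^L|>\Lambda^2\sqrt{V_{ij}^L}$. At the largest decisive depth, the verdict is for $i$ if $D_{ij}^L>0$ and for $j$ otherwise. If no depth is decisive, the audit abstains on this pair.

## 5 THEORY

We keep the standing assumption of Anonymous (2026) and drop their additional condition on the gaps.

**Assumption 5.1** (Heterogeneous Bradley-Terry Model)**.** There are $K\ge2$ models and the winner is unique. The average scores satisfy $\sum_iw_i=0$ and $\|w\|_\infty\le W$.

**Theorem 5.1** (Cumulative Regret of LADDER)**.** Under Assumption 5.1, fix $\delta\in(0,1)$ and define
$$\lambda=\min\Big\{\frac{\kappa\rho^2}{\Delta},\,\rho_\infty\Big\},\qquad Q=\frac{\rho^2}{\Delta}\min\{1,K\rho^2\}\,e^{\lambda},\qquad F=2+W+\lambda+\log\frac{K}{\delta\Delta}.$$
Each of the following holds with probability at least $1-\delta$.

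(i) On every instance,
$$R_\infty\le CF^{26}\Big(\sum_{j\ne i^*}\frac1{\Delta_j}+Q\Big),$$
and $\hat\imath_t=i^*$ for all $t>CF^{26}\big(\sum_{j\ne i^*}\Delta_j^{-2}+Q/\Delta\big)$.

(ii) If $\rho^2\lceil\log_2K\rceil\le10\tanh(\Delta_{\min}/2)$, then
$$R_\infty\le CK\Big(W+\frac1\Delta\Big)\log\frac e\delta.$$

The regret bound in (i) also holds in expectation.

Part (ii) already covers every instance allowed by Theorem 5.1 of Anonymous (2026). With $\alpha=\sigma'(2W)$, their gap condition implies $(K-1)\rho^2<20\alpha\Delta_{\min}$. Since $\Delta_{\min}\le 2W$, we have $2\alpha\Delta_{\min}\le\tanh(\Delta_{\min}/2)$, and also $\lceil\log_2K\rceil\le K-1$.

On those instances, their bound grows at least like $K\log T/(\alpha^3\Delta_{\min})$ if their set of near competitors is nonempty. Choosing that set empty gives a horizon-free bound of order at least $WK^2/(\alpha^2\Delta_{\min}^2)$. Part (ii) is horizon-free and linear in $K/\Delta$, and it has no factor $1/\alpha\ge e^{2W}$.

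For lower bounds, fix $K\ge2$, $g\in(0,1]$, and $r\ge0$. Consider instances of any pool size with $K$ models, $W=2$, and $\Delta_{\min}\ge g$. Let $\mathcal I_2$ contain those with $\rho\le r$, and let $\mathcal I_\infty$ contain those with $\rho_\infty\le r$. Put
$$\Psi_2=\frac Kg+\min\{1,Kg\}\,e^{\kappa r^2/g},\qquad \Psi_\infty=\frac{K+e^r}{g}.$$

**Theorem 5.2** (Lower Bounds)**.** Let $p\in\{2,\infty\}$. For every learner, even one that knows $g$ and $r$, some instance in $\mathcal I_p$ forces at least $c\Psi_p/g$ wrong recommendations with probability at least $1/4$. On this event, $R_\infty\ge c\Psi_p$.

Taking $r=0$ shows that Theorem 5.1(ii) is minimax optimal up to a constant for $W=2$ and fixed $\delta<1/4$.

**Corollary 5.3** (Minimax Regret)**.** For $p\in\{2,\infty\}$,
$$c\Psi_p\le\inf_{\text{learners}}\ \sup_{\mathcal I_p}\ \mathbb ER_\infty\le C\Psi_p\log^{28}\Psi_p.$$
LADDER with $\delta=1/2$ attains the upper bound for all $p,g,r$ simultaneously. In particular, for fixed $K$ and $a\geq0$, with $r^2=ag\log(1/g)$ and $g\to0$, the minimax regret over $\mathcal I_2$ is
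$$g^{-\max\{1,\ \kappa a-1\}+o(1)}.$$

The exponent changes at $a=2/\kappa=4(1+\sqrt2)$. Appendix B contains the proofs.

## 6 CONCLUSION

We determined the minimax regret of best-LLM identification, up to logarithmic factors, under both variance and range constraints on prompt heterogeneity. One algorithm attains both rates without knowing which constraint holds.

**Limitations** First, our results are theoretical. The powers of $F$ and $\Lambda$ are large, and we make no claim that LADDER outperforms TOPS at practical budgets. Second, the method needs independent repeated judgments and a correct BT link, which a cached or deterministic judge does not supply. Third, we bound the time of the last mistake but give no stopping certificate. Finally, the lower bounds are worst-case over pool sizes and treat the two constraints separately. They do not establish optimality on each instance.

## A LADDER ALGORITHM

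**Algorithm 1** LADDER. **Require:** confidence level $\delta$.

Let $h=\lceil\log_2K\rceil$, and break all ties by index. For $B=1,2,4,\dots$:

1. Throughout this epoch, recommend the previous epoch's champion (model 1 in the first epoch). Set $S=\{1,\dots,K\}$.
2. For stages $\ell=1,\dots,h$, with $k_\ell=|S|=\lceil K/2^{\ell-1}\rceil$:
   - Perform $\Lambda$ independent audits of $S$. A pair is *ruled* for one of its models if more than half of the audits give that verdict.
   - Sort $S$ by the number of favorable rulings. Match the top $\lfloor k_\ell/2\rfloor$ models with the bottom $\lfloor k_\ell/2\rfloor$. An unmatched middle model advances.
   - Decide each match by its ruling, if there is one. Otherwise take a majority *vote* of $\lfloor B/(\ell^2k_\ell)\rfloor$ comparisons, each on a fresh uniform prompt. Remove the losers from $S$.
3. The remaining model is the champion $J_B$. Pad the epoch with arbitrary queries to length $2B$.

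This budget always suffices. Each tree needs at most $k\Lambda$ operations of cost $C\Lambda^4$. Each of the at most $\Lambda$ depths costs at most $CA_L\Lambda^4e^L\le Cb\Lambda^4$. An audit therefore costs at most $Cb\Lambda^5$, and all $h\Lambda$ audits cost at most $Cb\Lambda^7\le B$ for large $C_0$. Votes cost at most $\sum_\ell B/(2\ell^2)\le B$.

## B PROOF OF THEOREMS

### B.1 ANALYSIS SETUP

Since $J_B$ is recommended for $4B$ rounds,
$$R_\infty\le4W+\sum_B4B\,\Delta_{J_B}.\tag{1}$$

We describe the effect of imputation through
$$\phi_L(x)=\begin{cases}(1+\kappa)x,&x\le-L,\\ \min\{x,(1+\kappa)L\},&x>-L.\end{cases}$$
This function is nondecreasing in both $x$ and $L$. It equals $x$ when $|x|<L$, and $|\phi_L(x)|\le(1+\kappa)|x|$. Moreover,
$$x-\kappa x^2/L\le\phi_L(x)\le x.\tag{2}$$
For $x\le-L$, the lower bound follows from $|x|\le x^2/L$. For $x>-L$, it follows because the left side is at most $x$ and has maximum $L/(4\kappa)=(1+\kappa)L$.

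Taylor's theorem for $z\mapsto\log(1+e^z)$ gives the Bernoulli divergence
$$\mathrm{kl}(\sigma(z),\sigma(z'))=\tfrac12\sigma'(\zeta)(z-z')^2\tag{3}$$
for some $\zeta$ between $z$ and $z'$. We also use $e^{-|\zeta|}/4\le\sigma'(\zeta)\le\min\{1/4,e^{-|\zeta|}\}$.

### B.2 SHARED LEMMAS

**Lemma B.1** (Probes and Runs)**.** Consider a triple with score difference $y$.

(i) With probability at least $1-e^{-\Lambda}$, $\mathrm{Probe}(U)$ is within $1/\Lambda$ of $y$ clipped to $[-U,U]$.

(ii) A run with no query cap has mean $y$ and second moment at most $(2+|y|)^2$. If $|y|\le U$, the cap $M_U$ cuts it short with probability at most $e^{-\Lambda}$.

*Proof.* For (i), let $z$ be the clipped value. A reading below $z-1/\Lambda$ requires $z-1/\Lambda>-U$, hence $y\ge z$. It also requires an empirical frequency below $\sigma(z-1/\Lambda)$. By the Chernoff bound and Equation (3), this has probability at most $\exp(-M_Ue^{-U}/(8\Lambda^2))\le e^{-\Lambda^2/8}$. The other tail is symmetric.

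For (ii), put $u=\sigma(y)$. The mean is
$$\sum_{t\ge1}\frac{u^t-(1-u)^t}{t}=\log\frac u{1-u}=y.$$
Given the first outcome, $G$ is geometric with mean at most $2e^{|y|}$. The squared output is at most $(1+\log G)^2$, which is concave in $G\ge1$. Jensen's inequality gives the second moment bound. Finally, the first $M_U$ outcomes agree with probability at most $2\sigma(U)^{M_U}\le2e^{-\Lambda^4/2}$. □

Define an *ideal audit* by removing the caps on runs and replacing every inaccurate probe reading with the true clipped value. In an ideal audit, $\mathrm{Run}(U)$ is called only when $|y|\le U$. The upper bound comes from the preceding probe, and the lower bound from the sorting argument below. An audit has at most $B$ operations, so the real and ideal audits agree except with probability $Be^{-\Lambda}\le0.01$. Every ideal measurement $Z$ has second moment at most $\Lambda^2$, because $L\le\log B\le\Lambda/C_0$.

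**Lemma B.2** (Paths in a Prompt Tree)**.** In an ideal audit, fix a tree for prompt $n$ and let $X=s_{i,n}-s_{j,n}$.

(i) The path from $j$ to $i$ has at most $2|X|+6$ edges. At most $\min\{|X|,X^2\}$ of them are long.

(ii) In $X=\sum_e\chi_{ij}(e)y_e$, replace any subset of the values $y_e\ge L+2$ by $c_L$. The resulting sum $X'$ satisfies $X'\ge\phi_L(X)$.

*Proof.* Call a list $\xi$-sorted if no score exceeds a later score by more than $\xi$. Merging two $\xi$-sorted lists gives a $(\xi+1/\Lambda)$-sorted list, because each emitted model exceeds the head of the other list by at most $1/\Lambda$. The final list is therefore $h/\Lambda$-sorted, and $h/\Lambda\le1/2$.

It follows that side edges have $y_e\in[-1/2,3/2]$, spine edges have $y_e\ge1/2$, and long edges have $y_e\ge3$. A path from an earlier model to a later one consists of at most one backward side edge, then forward spine edges, then at most one forward side edge. Its side edges contribute at least $-2$ in total.

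The path thus has at most $2(|X|+2)$ spine edges. If it has $q\ge1$ long edges, then $|X|\ge3q-2\ge q$. This proves (i).

For (ii), suppose $q$ values on the path are replaced. If $q=0$, use Equation (2). If $q\ge1$ and $i$ is later than $j$, then
$$X'\ge qc_L-2\ge(1+\kappa)L\ge\phi_L(X).$$
If $q\geq1$ and $i$ is earlier, then $-X\ge q(L+2)-2\ge qL$. Each replacement increases its $y_e$ by at most $\kappa L$. Hence $X'\ge X-q\kappa L\ge(1+\kappa)X=\phi_L(X)$. □

**Lemma B.3** (Sampling Weights)**.** If a long edge $e$ has $\chi_{ij}(e)\ne0$, then $1/\pi(e)\le\Lambda\min\{kN_{ij},m\nu_e\}$.

*Proof.* Each long edge splits $S$ into two parts. Process the pooled long edges in uniformly random order, maintaining the common refinement of their splits. An edge separating $i$ and $j$ is the first to do so with probability $1/N_{ij}$. Thus $e$ strictly refines the partition with probability at least $\tau_e$. There are at most $k-1$ strict refinements, so $\sum_e\tau_e\le k-1$.

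The long edges of a tree lie on one path, so each value of $\nu_e$ occurs at most twice per tree. The normalizer of $\pi$ is therefore at most $1+2(1+\log K)\le\Lambda$. The claim follows from $\tau_e\ge1/N_{ij}$. □

**Lemma B.4** (Power and Safety of an Audit)**.** Let $P_B=C_1\Lambda^{13}(1+W)^5(1+\lambda)^4$, where $C_1$ is a sufficiently large universal constant. Fix $i,j\in S$ with $d=w_i-w_j>0$, and put $\bar d=\min\{1,d\}$.

(i) If $\bar d\ge\Delta$ and $B\ge P_B\max\{k/\bar d^2,(1+Q)/\bar d\}$, the verdict is for $i$ with probability at least $0.9$.

(ii) If $\rho^2\le10\tanh(d/2)$, then for every $B$ the verdict is for $j$ with probability at most $0.1$.

*Proof.* We analyze the ideal audit, at a cost of $0.01$ in probability, and drop the subscripts $ij$. For sampled prompts $n_1,\dots,n_m$, define
$$\Phi_L=\frac1m\sum_{a=1}^m\phi_L(\bar d+\eta_{ijn_a}).$$
It is nondecreasing in $L$, and Equation (2) and $|\phi_L(x)|\le(1+\kappa)|x|$ give
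$$\mathbb E\Phi_L\ge\bar d-\frac{\kappa(\rho^2+\bar d^2)}L,\qquad \operatorname{Var}\Phi_L\le\frac{2(1+\rho^2)}m.\tag{4}$$

Condition on the prompts and trees. A depth-$L$ measurement of an edge has mean $y_e$, unless $y_e\ge L+2$. In that case its mean is a convex combination of $y_e$ and $c_L$. Each tree's contribution to the mean of $D^L$ is therefore a convex combination of the sums in Lemma B.2(ii), divided by $m$. Since $d\ge\bar d$, the conditional mean of $D^L$ is at least $\Phi_L$.

By independence, the conditional variance is at most $\Lambda^2V^L$. Chebyshev's inequality and a union bound give, except with probability $4/\Lambda\le0.01$,
$$D^L\ge\Phi_L-\tfrac12\Lambda^2\sqrt{V^L}\qquad\text{for every depth }L.\tag{5}$$

*Part (ii).* We may assume $b\ge\max\{k,e^3\}$. The hypothesis implies $\rho^2\le10\bar d$. Since $11\kappa<3$, Equation (4) gives $\mathbb E\Phi_3\ge0$ and $\operatorname{Var}\Phi_3\le22/m$. Hence $\Phi_3\ge-\Lambda^2/(2\sqrt m)$ except with probability $0.01$. As $V^L\ge1/m$, Equation (5) yields $D^L\ge-\Lambda^2\sqrt{V^L}$ at every depth. No depth is decisive for $j$.

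*Part (i).* Choose
$$L=3+\big\lceil\min\{\kappa\rho^2/\bar d,\rho_\infty\}\big\rceil\le\lambda+4,\qquad\mu=\bar d/L.$$
Then $\mathbb E\Phi_L\ge\mu$. If the first term attains the minimum, this follows from Equation (4). Otherwise $|\bar d+\eta_{ijn}|<L$ for all $n$, so $\mathbb E\Phi_L=\bar d$.

Put $\bar v=\rho^2+\bar d^2$. We claim that
$$\big(\bar d^2+\bar v\min\{1,K\bar v\}\big)e^L\le5e^4\,\bar d\,(1+Q).\tag{6}$$
If $\rho^2\le\bar d$, then $L\le4$ and $\bar v\le2\bar d$, which suffices. Otherwise $\bar d^2\le\rho^2\min\{1,\rho^2\}$ and $\bar v\le2\rho^2$. The left side is then at most $5\rho^2\min\{1,K\rho^2\}e^{\lambda+4}=5e^4\Delta Q$, proving the claim. Equation (6) and the hypothesis on $B$ give $b\ge\max\{k,e^L\}$, so the audit uses depth $L$.

We next bound $V^L$. Let $X=s_{i,n}-s_{j,n}$ and $v=\rho^2+d^2$, so that $\mathbb EX^2\le v\le(1+2W)^2\bar v$. An edge separating $i$ from $j$ separates $i_0$ from one of them. For such a long edge, Lemma B.2(i) gives $\nu_e\le2W+|\eta_{i_0in}|+|\eta_{i_0jn}|$. The same lemma and Cauchy–Schwarz now give
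$$\mathbb E\,\frac1m\sum_{e\text{ short}}|\chi(e)|\le4W+2\rho+6,\qquad\mathbb E\,\frac{N_{ij}}m\le v,$$
$$\mathbb E\,\frac1m\sum_{e\text{ long}}|\chi(e)|\nu_e\le2Wv+2\rho\sqrt v\le2(1+W)v.$$
By Markov's inequality, all three quantities are at most $100$ times these bounds, except with probability $0.03$. Combine this with Lemma B.3, $m\ge b/(2k)$, $A_L\ge be^{-L}$, and Equation (6):
$$V^L\le\frac{C(1+W+\rho)k}b+\frac{C\Lambda e^L}b\min\{kv^2,(1+W)v\}\le\frac{C\Lambda(1+W)^5}b\big[(1+\rho)k+\bar d(1+Q)\big].$$

Since $\lambda\ge\min\{\kappa\rho^2,\rho\}$, we have $1+\rho^2\le C(1+\lambda)^2$. For large $C_1$, the hypothesis on $B$ therefore implies
$$\Lambda^2\sqrt{V^L}\le\mu/4,\qquad m\ge800(1+\rho^2)/\mu^2.$$
The second inequality and Equation (4) give $\Phi_L\ge\mu/2$, except with probability $0.01$. By Equation (5), $D^L\ge3\mu/8$, so depth $L$ is decisive for $i$. At any greater depth $L'$, we have $\Phi_{L'}\ge\Phi_L>0$, and Equation (5) excludes a decision for $j$. The failure probabilities sum to less than $0.1$. □

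Let $E_B$ be the event that, in every stage of epoch $B$:

- each pair satisfying the hypothesis of Lemma B.4(i) is ruled for its better model;
- no pair satisfying the hypothesis of Lemma B.4(ii) is ruled for its worse model.

The audits of a stage are independent given its survivors. Hoeffding's inequality gives
$$\Pr(E_B^c)\le hK^2e^{-0.32\Lambda}\le\frac{\delta}{4B^2}.\tag{7}$$
All the events $E_B$ thus hold together with probability at least $1-\delta/2$.

### B.3 PROOF OF THEOREM 5.1

*Proof of (i).* Write $\Gamma_1=\sum_{j\ne i^*}\Delta_j^{-1}$ and $\Gamma_2=\sum_{j\ne i^*}\Delta_j^{-2}$. Fix an epoch in which $E_B$ holds and $J_B\ne i^*$. We show that
$$B\Delta_{J_B}\le C(1+W)^2hP_B(\Gamma_1+Q),\qquad B\le C(1+W)^2P_B(\Gamma_2+Q/\Delta).\tag{8}$$
Because all gaps are at most $2W$, we may use $K\le4W\Gamma_1$ and $K+1/\Delta\le C(1+W)^2\Gamma_2$. Define the nonincreasing sequence
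$$\epsilon_\ell=\max\Big\{\Delta,\ \sqrt{P_Bk_\ell/B},\ P_B(1+Q)/B\Big\}.$$
If $\epsilon_1>1$, then $B<P_B\max\{K,1+Q\}$ and Equation (8) follows.

Suppose $\epsilon_1\le1$. In stage $\ell$, every pair whose average scores differ by at least $\epsilon_\ell$ is ruled correctly. The best surviving score therefore drops by less than $\epsilon_\ell$ in that stage. Now let $\ell$ be the stage that eliminates $i^*$, and write $\epsilon=\epsilon_\ell$ and $k=k_\ell$. Then $\Delta_{J_B}\le h\epsilon$ and $\epsilon>\Delta_{\min}\ge\Delta$.

Let $G_a=\{j\in S:\Delta_j<a\epsilon\}$ for $a=1,2,3$. Each member of $G_1$ wins its rulings against all of $S\setminus G_2$, so it has at least $k-|G_2|$ favorable rulings. Each model outside $G_3$ loses its rulings against all of $G_2$, so it has at most $k-1-|G_2|$. Thus all of $G_1$ ranks above all of $S\setminus G_3$.

If $|G_3|\le k/2$, then $G_1$ lies in the top $\lfloor k/2\rfloor$ positions. In that case $i^*$ meets a model outside $G_1$ and wins, a contradiction. Hence $|G_3|>k/2$. Also $|G_3|\ge2$, since it contains the model that beat $i^*$. At least $k/4$ suboptimal models therefore have gaps below $3\epsilon$, which gives
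$$k/\epsilon\le12\Gamma_1,\qquad k/\epsilon^2\le36\Gamma_2.$$
Since $\epsilon>\Delta$, either $B=P_Bk/\epsilon^2$ or $B=P_B(1+Q)/\epsilon$. Both cases give Equation (8).

The second inequality in Equation (8) implies $B\le e^{CF}(F+\log B)^{13}$, so $\log B\le CF$. There are thus at most $CF$ such epochs, and in each of them $P_B\le CF^{22}$. Since $(1+W)^2h\le CF^3$, their total contribution to Equation (1) is at most $CF^{26}(\Gamma_1+Q)$. The initial term satisfies $4W\le8W^2\Gamma_1$. This proves the regret bound when all $E_B$ hold.

Champion $J_B$ is last recommended before round $8B$, so Equation (8) also bounds the time of the last mistake. Finally, by Equation (7), epochs in which $E_B$ fails contribute at most $\sum_B8WB\cdot\delta/(4B^2)\le4W$ in expectation. □

*Proof of (ii).* Call a pair *safe* if its average scores differ by $d\ge\Delta_{\min}/h$. Concavity of $\tanh$ on $[0,\infty)$ gives $\rho^2\le10\tanh(d/2)$ for such a pair. On $E_B$, it is never ruled incorrectly.

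If a safe pair goes to a vote, each outcome has mean $\mathbb E_n\tanh((d+\eta_{ijn})/2)$. The second derivative of $\tanh(x/2)$ is at most $1/(3\sqrt3)$ in absolute value. By Taylor's theorem, the mean is at least
$$\tanh(d/2)-\frac{\rho^2}{6\sqrt3}\ge\Big(1-\frac{10}{6\sqrt3}\Big)\tanh(d/2)\ge\frac{\min\{1,d\}}{60}.$$

Fix $\epsilon\in(0,1]$ with $y=B\epsilon^2/K\ge1$. Say that stage $\ell$ has an *upset* if its best survivor loses a vote to a model worse by at least $\max\{\epsilon/(2\ell^2),\Delta_{\min}/h\}$. A vote in this stage uses at least $B2^\ell/(4\ell^2K)-1$ fresh comparisons. By Hoeffding's inequality and $2^\ell/\ell^6\ge c\ell$, the epoch has an upset with probability at most
$$\sum_{\ell\ge1}2\exp(-cy2^\ell/\ell^6)\le Ce^{-cy}.\tag{9}$$
Suppose $E_B$ holds and there is no upset. If $\epsilon\le\Delta_{\min}$, then $i^*$ wins every match. Otherwise, summing the losses over stages gives $\Delta_{J_B}\le\epsilon+\Delta_{\min}\le2\epsilon$.

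Set $B_1=C_2K\log(e/\delta)$ and $B_2=B_1/\Delta^2$. Apply the preceding argument to each $B\geq B_1$ with
$$\epsilon=\begin{cases}\min\{1,\Delta(B_2/B)^{2/3}\},&B<B_2,\\ \Delta,&B\ge B_2.\end{cases}$$
Then $y$ equals $C_2\log(e/\delta)$ times one of $B/B_1$, $(B_2/B)^{1/3}$, or $B/B_2$. In each of the three ranges, these factors are at least one and form a geometric sequence. For a large universal $C_2$, the probabilities in Equation (9) sum to at most $\delta/2$.

With probability at least $1-\delta$, all epochs $B\ge B_2$ therefore return $i^*$, and Equation (1) gives
$$R_\infty\le4W+\sum_{B<B_1}8WB+\sum_{B<B_2}8B\Delta(B_2/B)^{2/3}\le C(WB_1+\Delta B_2).\qquad\square$$

### B.4 PROOF OF THEOREM 5.2

*Proof.* We use three families. Each has a reference instance $0$ and $k\ge2$ alternatives, where model $i$ is the winner in alternative $i$. All gaps in the alternatives lie in $[g,2g]$. Subtracting a common constant from the scores therefore gives Assumption 5.1 with $W=2$.

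Let $\mathbb P_i$ be the law of the first $T$ rounds under instance $i$. Suppose that
$$\frac1k\sum_{i=1}^k\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\frac14.\tag{10}$$
Let $\mathcal A_i$ be the event that $i$ is recommended in more than $T/2$ of these rounds. These events are disjoint, so $k^{-1}\sum_i\mathbb P_i(\mathcal A_i)\le1/k+1/4\le3/4$. Some alternative thus forces at least $T/2$ mistakes with probability at least $1/4$.

*Homogeneous prompts.* All reference scores are zero. Alternative $i\le K$ raises model $i$ by $g$ on every prompt, and it belongs to both classes. By Equation (3), each query involving $i$ contributes divergence at most $g^2/8$. Each query involves two models. The chain rule, Pinsker's inequality, and Jensen's inequality bound the left side of Equation (10) by $\sqrt{Tg^2/(8K)}$. So Equation (10) holds for $T\le K/(2g^2)$.

*Bounded variance.* Put $x=r^2/g$. If $x<11$, then $\Psi_2\le6K/g$ and the first family suffices. Otherwise set
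$$N=\lfloor\sqrt2\kappa x/g\rfloor\ge2/g,\qquad L=Ng/\sqrt2\in[\kappa x-1,\kappa x],\qquad k=\min\{K,N\}.$$
In the reference instance, $s_{i,i}=L$ for $i\le k$ and all other scores are zero. Alternative $i$ raises $s_{i,i}$ to $L+Ng=(1+\sqrt2)L$. Its gaps are $g$ or $g+g/\sqrt2$. Every score difference has second moment at most
$$\frac{L^2+(1+\sqrt2)^2L^2}N=\frac{Lg}\kappa\le r^2,$$
so the alternative belongs to $\mathcal I_2$.

Only queries on prompt $i$ change their law, each by at most $1-\sigma(L)\le e^{-L}$ in total variation. Let $T_i$ count these queries. Coupling the two processes until their first disagreement gives $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le e^{-L}\mathbb E_0T_i$. Since $\sum_iT_i\le T$, Equation (10) holds for $T\le ke^L/4$. This threshold is at least $\min\{K,1/g\}e^{\kappa x}/(4e)$.

*Bounded residuals.* Use two prompts, with
$$s_{1,\cdot}=(r+\theta,-r+\theta),\qquad s_{2,\cdot}=(0,0),\qquad s_{j,\cdot}=s_{1,\cdot}-(g,g)\quad(j\ge3).$$
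The reference has $\theta=0$, and alternatives $1$ and $2$ have $\theta=g$ and $\theta=-g$. Both belong to $\mathcal I_\infty$. Only queries involving model $2$ change. Their score differences move by $g$ and stay within $2$ of $\pm r$. By Equation (3), each contributes divergence at most $g^2e^{2-r}/2$. Pinsker's inequality gives Equation (10) for $T\le e^{r-2}/(4g^2)$.

For each class, choose the applicable family with the largest threshold, and let $T$ be the integer part of that threshold. Since $K/(2g^2)\ge1$, rounding loses at most a factor of two. Hence $T\ge c\Psi_p/g$. □

### B.5 PROOF OF COROLLARY 5.3

*Proof.* The lower bound follows from Theorem 5.2. For the upper bound, apply Theorem 5.1(i) in expectation, with $\sum_{j\ne i^*}1/\Delta_j\le K/g$.

On $\mathcal I_2$, put $x=r^2/g$. Then $\lambda\le\kappa x$ and $Q\le x(1+x)\min\{1,Kg\}e^{\kappa x}$. Since $e^{\kappa x}\le\Psi_2/g\le\Psi_2^2$, both $1+x$ and $F$ are at most $C\log\Psi_2$.

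On $\mathcal I_\infty$, we have $\lambda\le r$ and $Q\le r^2e^r/g$. Both $r$ and $F$ are at most $C\log\Psi_\infty$.

The last claim follows by substituting $r^2=ag\log(1/g)$ into $\Psi_2$. □
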